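# An Approximation Scheme for Binary Elliptic Control with Switching Costs in Two Dimensions by Non-uniform Grid Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combinatorial integral approximation solves a relaxed control problem and rounds the result. We show that, with a suitable non-uniform grid and rounding step, this approach solves a PDE-constrained problem with switching costs to near-global optimality in polynomial time. The problem is $L^2$-tracking on the unit square for the operator $-\Delta+\kappa$ with Neumann conditions, a binary source, and a total variation penalty of weight $\beta\in(0,1]$. For each fixed $\varepsilon>0$, we compute a control whose objective is within a factor $1+\varepsilon$ of the minimum over all measurable binary controls. The running time is polynomial in $1/\beta$ and the input length, with an exponent depending on $\varepsilon$. In the same setting, we round any relaxed control with at most $1+\varepsilon$ times the least switching cost possible for a given state error, while exceeding that error by at most a factor $1+\varepsilon$.

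## 1 Introduction

We study mixed-integer optimal control problems with switching costs on a two-dimensional domain. Let $\Omega=(0,1)^2$ and fix a rational $\kappa\ne0$. Let $Sg$ be the solution of $-\Delta y+\kappa y=g$ in $\Omega$ with homogeneous Neumann conditions. Negative $\kappa$ gives a Helmholtz equation. For $y_d\in L^2(\Omega)$ and $0<\beta\le1$, we consider

$$
J^*=\min\{J(\omega):=\|S\omega-y_d\|_{L^2}^2+\beta\,\mathrm{TV}(\omega)\mid \omega:\Omega\to\{0,1\}\}.\tag{P}
$$

The switching cost $\mathrm{TV}(\omega)$ is the length of the interface between the two modes inside $\Omega$. The combinatorial integral approximation (CIA) first solves the convex problem

$$
\min\{\|S\alpha-y_d\|_{L^2}^2\mid\alpha:\Omega\to[0,1]\}\tag{R}
$$

and then rounds $\alpha$ on a grid. The states converge as the grid is refined [14], but the switching cost may diverge.

Switching cost aware rounding (SCARP) therefore minimizes this cost under a bound on accumulated control deviations, which stands in for the state error. In one dimension it is a shortest path problem [6]. The two-dimensional version has proved much harder to solve [7]. Bestehorn, Hansknecht, Kirches, and Manns [8] shrink it by splitting only cells $T$ on which $\min\{\int_T\alpha,\int_T(1-\alpha)\}$ is large. They prove convergence and report smaller, though still large, duality gaps. Their analysis does not compare the rounded control with the best possible trade-off between state error and switching cost.

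Problems like (P) have also been treated directly. Trust-region methods are known to converge to stationary points [13, 15], and later work accelerates them [4, 5, 16]. McCormick relaxations give approximate dual bounds for related nonconvex problems [17]. We know of no published algorithm that approximates (P) within a guaranteed factor in time polynomial in $1/\beta$. The dependence on $\beta$ is the issue: good controls may have to oscillate at the scale $\beta^{1/5}$, and $S$ couples all oscillations.

**Contribution.** We combine the indicator of [8] with a threshold that depends on the cell size. For the setting above, we prove three results.

1. The resulting grid $\mathcal T$ determines the optimal rounding cost. If at least one cell is split, then, with constants depending only on $\kappa$,
$$\min_\omega\ \|S(\omega-\alpha)\|_{L^2}^2+\beta\,\mathrm{TV}(\omega)\ \asymp\ \beta^{4/3}\sum_{Q\in\mathcal T}|Q|^{-1/3}\qquad\text{(Theorem 5).}$$
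2. Solving (R), refining, and rounding independently on blocks of boundedly many cells gives $J(\omega)\le(1+\varepsilon)J^*$. For fixed $\varepsilon$, the time is polynomial in $1/\beta$ and the input length (Theorem 9).
3. SCARP with the true state error as its constraint has a polynomial-time scheme that loses a factor $1+\varepsilon$ in both cost and tolerance (Theorem 10).

The guarantee in the second result is relative to $J^*$. It is thus of most interest for targets that (R) attains or nearly attains. The third result does not involve a target.

Several ideas are borrowed. The blocks come from the shifting technique [3, 11]. Localizing a long-range energy by making subregions neutral is known for Coulomb energies [1, 18]. Rounding to polynomial sublevel sets comes from the Markov moment problem [12], and two-scale discretizations of the total variation of integer controls appear in [19]. The main new step is Proposition 14, which removes local masses and first moments under box constraints for an arbitrary relaxed control.

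**Structure of the Remainder.** Section 2 collects tools. Section 3 analyzes the refinement. Section 4 states the algorithm and its guarantees, which are proved in Sections 5 and 6.

## 2 Notation and Preparations

*Relaxed* and *binary* controls are measurable functions on $\Omega$ with values in $[0,1]$ and $\{0,1\}$. We write $\|\cdot\|_U$ and $\|\cdot\|_{1,U}$ for the norms of $L^2(U)$ and $L^1(U)$, and $\mathrm{TV}(v;U)=|Dv|(U)$. We omit $U=\Omega$. Standard facts on BV functions are taken from [2]. Positive constants $c,C$ depend only on $\kappa$ and on their subscripts, if any.

Let $A=-\Delta+\kappa$ and let $V\subset H^2(\Omega)$ consist of the functions with zero normal derivative. The cosine expansion shows that $A:V\to L^2(\Omega)$ is an isomorphism, so

$$
\int g\phi=(Sg,A\phi),\qquad\|\phi\|_{H^2}\le C\|A\phi\|\qquad(\phi\in V).\tag{1}
$$

In particular, $\|Sg\|\le C\|g\|_1$.

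For a dyadic square $Q\subset\Omega$ of side $s_Q$, let $tQ$ be its open concentric dilate by $t$, intersected with $\Omega$. Put $Q^+=\frac32Q$. A *grid* is a finite partition of $\Omega$ into dyadic squares. It is *balanced* if the sides of touching cells differ by a factor of at most two. In that case $2Q$ is covered by the cells touching $Q$, and the sets $Q^+$ have bounded overlap.

Tensor products give smooth cutoffs $\zeta_Q\in V$ with values in $[0,1]$ that equal one on $Q$, vanish outside $Q^+$, and satisfy $|\nabla^i\zeta_Q|\le Cs_Q^{-i}$ for $i\le3$. Such cutoffs also exist for the pair $3Q\subset4Q$.

Let $\mathcal P_Q$ be the space of affine functions with zero normal derivative on each side of $\Omega$ that $Q$ touches. Put
$$[\phi]_Q=\sum_{i=0}^2s_Q^{i-2}\|\nabla^i\phi\|_{Q^+}.$$

**Lemma 1.** *Let $\phi\in H^2(Q^+)$.*

(a) $\sup_{Q^+}|\phi|\le Cs_Q[\phi]_Q$.

(b) *If $x,x'\in Q^+$ and $|x-x'|\le t\le s_Q$, then $|\phi(x)-\phi(x')|\le Ct\sqrt{\log(2s_Q/t)}\,[\phi]_Q$.*

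(c) *If $\phi\in V$, some $q\in\mathcal P_Q$ satisfies $[\phi-q]_Q\le C\|\nabla^2\phi\|_{Q^+}$.*

*Proof.* Rescale to $s_Q=1$ and extend $\phi$ to $H^2(\mathbb R^2)$. Then (a) is the Sobolev embedding. Part (b), known from [10], follows from Fourier inversion and
$$\int|e^{i\xi\cdot(x-x')}-1|^2(1+|\xi|^2)^{-2}\,d\xi\le Ct^2\log(2/t).$$
For (c), set $\partial_iq=0$ if $Q$ touches a side orthogonal to the $i$-th axis. Otherwise let $\partial_iq$ be the mean of $\partial_i\phi$. Give $\phi-q$ mean zero and apply the Friedrichs and Poincaré inequalities. ∎

Let $\eta\le1/4$ and $r\le1$ be powers of two. We define $I_rv$ by extending $v$ through even reflection, convolving with the normalized tensor cubic B-spline supported on $[-r,r]^2$, and interpolating linearly on the triangulated uniform grid of mesh $\eta r$.

**Lemma 2.** *Let $U$ be the interior of a union of squares of this grid, and $U_r$ its open $r$-neighborhood in $\Omega$ in the maximum norm. Then*
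$$\mathrm{TV}(I_rv;U)\le(1+C\eta)\mathrm{TV}(v;U_r),\qquad\|I_rv-v\|_{1,U}\le Cr\,\mathrm{TV}(v;U_r),$$
*and $\mathrm{TV}(I_rv)\le C\|v\|_1/r$. For binary $v$, there is $\xi\in(\eta,1-\eta)$ such that $\hat v=\chi_{\{I_rv>\xi\}}$ satisfies*
$$
\mathrm{TV}(\hat v;U)\le\frac{\mathrm{TV}(I_rv;U)}{1-2\eta},\qquad|\hat v-v|\le\frac{|I_rv-v|}{\eta}.\tag{2}
$$

*Proof.* The convolution $\bar v$ satisfies the first three estimates, with factor one in the first. Moreover, $\|\nabla^2\bar v\|_{1,U}$ is bounded by $C\,\mathrm{TV}(v;U_r)/r$ and by $C\|v\|_1/r^2$. In two dimensions, the $i$-th derivatives of the interpolation error have $L^1(U)$-norm at most $C(\eta r)^{2-i}\|\nabla^2\bar v\|_{1,U}$ for $i=0,1$ [9, Section 4.4]. The coarea formula gives (2). ∎

To each dyadic square we assign a mass and an energy,
$$
m_Q=(\beta/s_Q^2)^{2/3},\qquad e_Q=\beta\sqrt{m_Q}=m_Q^2s_Q^2=\beta^{4/3}s_Q^{-2/3}.\tag{3}
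$$
At mass $m_Q$, the switching cost of a droplet balances the local state error caused by omitting it.

**Lemma 3.** *Let $\nu$ be a finite measure and $\mathcal F$ a finite family of dyadic squares with $\nu(4T)\ge e_T$. Then $\sum_{T\in\mathcal F}e_T\le C\nu(\Omega)$.*

*Proof.* Scan $\mathcal F$ by increasing side and select $T$ if $4T$ is disjoint from the previously selected dilates. Charge each $T$ to a selected $T'$ with $s_{T'}\le s_T$ and $4T\cap4T'\neq\emptyset$. Each $T'$ is charged by at most $C$ squares of each size. By (3), its total charge is at most $Ce_{T'}\le C\nu(4T')$. ∎

## 3 Non-uniform Rounding Grid Refinement

### 3.1 Algorithm Statement and Description

> **Algorithm 1.** *Input:* a relaxed control $\alpha$ and $\beta\in(0,1]$.
>
> Start with $\mathcal T=\{\Omega\}$. While some $Q\in\mathcal T$ satisfies
> $$\min\Big\{\int_{3Q}\alpha,\ \int_{3Q}(1-\alpha)\Big\}>m_Q,$$
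> replace $Q$ by its four children.

From now on, *cells* are the elements of the final grid $\mathcal T$. Put $W=\sum_{Q\in\mathcal T}e_Q\ge\beta^{4/3}$. Each cell has a label $\sigma_Q\in\{0,1\}$ with $\|\alpha-\sigma_Q\|_{1,3Q}\le m_Q$. Let $\sigma$ be the corresponding cellwise constant control.

**Lemma 4.** *The grid $\mathcal T$ is balanced, and its cells satisfy*
$$m_Q\le Cs_Q^2,\qquad s_Q\ge c\beta^{1/5},\qquad\beta\,\mathrm{TV}(\sigma;Q^+)\le Ce_Q.$$
*Hence $|\mathcal T|\le C\beta^{-2/5}$ and $W\le C\beta^{4/5}$. Every binary control $u$ satisfies*
$$
\|u-\sigma_Q\|_{1,Q}\le m_Q+Cs_Q^{-1}\|S(u-\alpha)\|_{Q^+}.\tag{4}
$$

*Proof.* A split square $T$ has $m_T<9s_T^2$, and $m_\Omega\le1$. This gives termination and the bounds on $m_Q$, $s_Q$, $|\mathcal T|$, and $W$.

Suppose that cells $Q,Q'$ touch and $s_{Q'}\le s_Q/4$. The ancestor $T$ of $Q'$ with side $s_Q/2$ was split. Since $3T\subset3Q$ and $m_T>m_Q$, the cell $Q$ would have been split too. Thus $\mathcal T$ is balanced.

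If touching cells $Q,Q'$ have different labels, the smaller one lies in $3Q\cap3Q'$, so its area is at most $m_Q+m_{Q'}$. Then $s_Q\le C\sqrt{m_Q}$, which bounds the variation of $\sigma$.

Finally, $u-\sigma_Q$ has a fixed sign. Therefore $\|u-\sigma_Q\|_{1,Q}\le|\int\zeta_Q(u-\alpha)|+m_Q$. Now use (1) and $\|A\zeta_Q\|\le C/s_Q$. ∎

**Theorem 5.** *Let $E_\alpha(u)=\|S(u-\alpha)\|^2+\beta\,\mathrm{TV}(u)$. Its minimum over binary controls is at most $CW$. If Algorithm 1 splits $\Omega$, this minimum is also at least $cW$.*

### 3.2 Moment-preserving Rounding and Proof of Theorem 5

Let $n\ge2$ be a power of two. Divide every cell into $n^2$ equal *subcells*. These again form a balanced grid. A *cap* of a subcell $R$ is the intersection of $R^+$ with an open disc or half-plane.

**Lemma 6.** *Let $u$ be a binary BV control and $u\le a\le1$. Put $g=(a-u)\chi_R$ and $a_0=a-g$. There is a cap $K$ of $R$, empty if $g=0$, such that $g'=(1-a_0)\chi_K$ satisfies $\int(g'-g)q=0$ for all $q\in\mathcal P_R$. Moreover,*
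$$\operatorname{diam}K\le C|K|^{1/2},\qquad\mathrm{TV}(\max\{u,\chi_K\})\le\mathrm{TV}(u)+C\|a-u\|_{1,R^+}^{1/2}.$$

*Proof.* Assume $g\ne0$. Choose the origin so that the sides of $\Omega$ touched by $R$ lie on coordinate axes. Minimize $\int|x|^2g'$ subject to the moment conditions and $0\le g'\le(1-a_0)\chi_{R^+}$. The function $g$ is feasible, so a minimizer exists.

Separation in the finite-dimensional space of moments gives a nonzero polynomial $\Lambda=t|x|^2+q$, with $t\ge0$ and $q\in\mathcal P_R$, such that $g'$ minimizes $\int\Lambda g'$ under the pointwise bounds alone. Hence $g'=(1-a_0)\chi_K$ for the cap $K=R^+\cap\{\Lambda<0\}$.

Take the barycenter of $g$ and set its coordinates normal to touched sides to zero. The resulting point lies in $\overline R$. By the moment conditions, convexity, and symmetry, it also lies in $\{\Lambda<0\}$. The disc of radius $s_R/4$ around it is covered by $R^+$ and its reflections in the touched sides. Thus the reflected cap contains a disc of radius $\min\{r,s_R/8\}$, where $r\in(0,\infty]$ is the radius of $\{\Lambda<0\}$. By symmetry and convexity, $K$ contains a quarter of such a disc. So $K$ contains a disc of radius $c\operatorname{diam}K$, which gives the first inequality.

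Fix a direction. On a line in this direction, filling the chord of $K$ with ones adds jumps only if $u=0$ on the whole chord, and then it adds at most two. Let $\ell$ be the measure of the set of such lines. The chord length is concave on the projection of $K$, with maximum at least $c\operatorname{diam}K$. It is therefore at least $c$ times the distance to the ends of the projection. Consequently,
$$c\ell^2\le\int_K(1-u)=\int g'+\int_K(a_0-u)\le\|a-u\|_{1,R^+}.$$
Integration over all directions gives the second inequality. ∎

**Proposition 7.** *Let $u$ be a binary BV control, $a$ a relaxed control, and $d_Q=\|a-u\|_{1,Q}$. One can set $u$ to zero on one cap per subcell, and then to one on one cap per subcell, so that the result $w$ has the following properties.*

(a) *Both caps of $R$ are empty if $a=u$ on $R$.*

(b) *$w-a=\sum_Rp_R$, where $p_R$ vanishes outside $R^+$, is orthogonal to $\mathcal P_R$, and satisfies $\|p_R\|_1\le2\|a-u\|_{1,R}$.*

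(c) *$|\int p_R\phi|\le\gamma_R\|\nabla^2\phi\|_{R^+}$ for $\phi\in V$, with $\sum_R\gamma_R^2\le Cn^{-2}\sum_Qd_Q^2s_Q^2$.*

(d) $\mathrm{TV}(w)\le\mathrm{TV}(u)+Cn\sum_Q\sqrt{d_Q}$.

*Proof.* A *pass* for a pair $u\le a$ visits each subcell once. It applies Lemma 6 and replaces $(u,a)$ by $(\max\{u,\chi_K\},a_0+g')$. This sets $a-u$ to zero on $R\cup K$ and leaves it unchanged elsewhere. The pass therefore ends with $a=u$. Each step changes $a$ by $g'-g$, whose $L^1$-norm is at most $2\int g$.

For general $u,a$, a first pass on $(1-u,\,1-\min\{a,u\})$ yields a function $1-u_1$ with $u_1\le u$. A second pass on $(u_1,\,u_1+\max\{a-u,0\})$ yields $w$. This proves (a) and (b).

Lemma 1(a),(c) gives (c) with $\gamma_R=Cs_R\|p_R\|_1$. The total variation grows by at most $C\sum_R\|a-u\|_{1,R}^{1/2}$, and Cauchy–Schwarz within each cell gives (d). ∎

*Proof of Theorem 5.* For the upper bound, use Proposition 7 with $n=2$, $u=\sigma$, and $a=\alpha$. Here $d_Q\le m_Q$, so (1), (3), and Lemma 4 give $E_\alpha(w)\le CW$.

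For the lower bound, let $T$ be a split square and $i$ the majority value of $u$ on $4T$. Test with a cutoff for $3T\subset4T$ and use the relative isoperimetric inequality:
$$m_T<\|\alpha-i\|_{1,3T}\le C\,\mathrm{TV}(u;4T)^2+Cs_T^{-1}\|S(u-\alpha)\|_{4T}.$$
By (3), the measure $|S(u-\alpha)|^2dx+\beta|Du|$ has mass at least $ce_T$ on $4T$. Lemma 3 bounds the sum of $e_T$ over all split squares by $CE_\alpha(u)$. Every cell is a child of a split square, so $W\le CE_\alpha(u)$. ∎

## 4 Switching Cost Aware Rounding on Blocks

From now on, $n$ is a sufficiently large power of two and $\eta=n^{-4}$. Section 5 determines two integers $L,k$ that depend only on $n$ and $\kappa$. Let $\varrho$ be the largest power of two not exceeding $c_n\beta^2$, and let $h=\varrho^2$. The small constant $c_n$ is chosen last and absorbs all discretization errors. *Pixels* are dyadic squares of side $h$. We apply Algorithm 1 to a pixelwise constant rational $\alpha$.

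### 4.1 A Reference Control

**Lemma 8.** *One can compute in polynomial time a pixelwise constant binary control $\omega^0$ such that, for all cells $Q$,*
$$\|\omega^0-\sigma_Q\|_{1,Q^+}\le Cm_Q,\qquad\|S(\omega^0-\alpha)\|^2\le CW/n^2,\qquad\beta\,\mathrm{TV}(\omega^0;Q^+)\le Cn^2e_Q.$$

*Proof.* A *pixel cap* is the union of the pixels whose centers lie in a cap. Discs and half-planes cut out $O(N^3)$ subsets of $N$ points, and these can be listed in polynomial time.

Run the two passes of Proposition 7 for $u=\sigma$ and $a=\alpha$ with pixel caps. In each step, require the moment conditions up to an error $8h$ for those of $1,x_1,x_2$ that lie in $\mathcal P_R$. Choose a qualifying pixel cap of least diameter. The pixel version of the exact cap qualifies, because the boundary of a convex set meets at most $8/h$ open pixels.

We obtain $\omega^0-\alpha=\sum_Rp_R$ with $\|p_R\|_1\le2\|\alpha-\sigma\|_{1,R}+16h$. Since $n^2h\le m_Q$, the first estimate follows.

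The affine functions from Lemma 1(c) have coefficients bounded by $C\|\phi\|_{H^2}/s_R$. The moment errors thus add at most $Cn^3\beta^{-3/5}h\le\sqrt W/n$ to the state error in Proposition 7. This proves the second estimate.

A subcell $R\subset Q$ receives a nonempty cap only in the first pass if $\sigma_Q=1$, and only in the second pass if $\sigma_Q=0$. Throughout that pass, the upper function of the pair has mass at most $Cm_Q$ on $Q^+$, by the same $L^1$-bounds as above. The exact cap therefore has area at most $Cm_Q$ and diameter at most $C\sqrt{m_Q}$. The chosen pixel cap obeys the same diameter bound. It meets each row and column in an interval, so its perimeter is at most $C\sqrt{m_Q}$. At most $Cn^2$ caps touch $Q^+$, and Lemma 4 completes the proof. ∎

### 4.2 Problem Formulation

**Blocks.** Fix $t\in\{0,\dots,L-1\}^3$. For a cell with side $2^{-l}$ and lower left corner $x$, put $i=\lfloor(l+t_0)/L\rfloor$ and $\bar s=2^{t_0-iL}$. Give it the label
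$$\big(i,\ \lfloor(x_1/\bar s+t_1)/L\rfloor,\ \lfloor(x_2/\bar s+t_2)/L\rfloor\big).$$
A *block* $B$ is the union of all cells with one label. It contains at most $(L2^L)^2$ cells, whose sides differ by a factor of at most $2^L$.

A cell is *inner* if all cells touching it belong to its block. Since $\mathcal T$ is balanced, a uniformly random $t$ gives
$$
\Pr[Q\text{ is not inner}]\le C/L.\tag{5}
$$
Let $B^\circ$ be the union of the sets $Q^+$ over the inner cells of $B$.

**Candidates.** A *candidate* is a pixelwise constant binary control that equals $\omega^0$ outside the sets $B^\circ$. On each $B^\circ$, it must be a Boolean function of $\omega^0$ and of the membership of the pixel center in $k$ open discs or half-planes. These sets and the Boolean function are chosen separately for each block. There are at most $C_kh^{-6k}$ possibilities per block.

**Objective.** Let $V_h$ be the span of $\cos(\pi i_1x_1)\cos(\pi i_2x_2)$ for $0\le i_1,i_2\le1/h$. Let $\Pi_h$ be the $L^2$-projection onto $V_h$. Define
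$$N_B(g)=\max_{\phi\in V_h}\Big\{2\int_Bg\phi-\|A\phi\|_B^2-\tfrac1n\big(\|\phi\|_{H^2(B)}^2+|B|\,\|\phi\|^2\big)\Big\}\ge0.$$
Using the same $\phi$ in all blocks and applying (1) gives $\|\Pi_hSg\|^2\le(1+C_1/n)\sum_BN_B(g)$. For $|g|\le1$ we also have $\|Sg-\Pi_hSg\|\le Ch^2$, and therefore
$$
\|Sg\|^2\le(1+C_1/n)\sum_BN_B(g)+Ch^4.\tag{6}
$$

With $y^0=S\omega^0-y_d$, the rounding objective is
$$\Phi(v)=\|y^0\|^2+2\big(y^0,\Pi_hS(v-\omega^0)\big)+(1+C_1/n)\sum_BN_B(v-\omega^0)+\beta\,\mathrm{TV}(I_\varrho v).$$
Different sets $B^\circ$ have distance at least $c\beta^{1/5}$. The functions $I_\varrho((v-\omega^0)\chi_B)$ thus have disjoint supports. On candidates, $\Phi$ is consequently a constant plus a sum of terms that each depend on a single block.

### 4.3 Algorithm Statement and Guarantees

> **Algorithm 2.** *Input:* $y_d$, $\beta$, $n$.
>
> 1. Put $\vartheta=n^{-1/2}\beta^{4/3}$. Evaluate $J(0)$ and $J(1)$ with error at most $\vartheta$. If the smaller result is at most $3\vartheta$, return that constant control.
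> 2. Minimize $\|\Pi_hS\alpha-y_d\|^2$ over pixelwise constant relaxed controls, with error at most $h^2$.
> 3. Compute $\mathcal T$ by Algorithm 1 and $\omega^0$ by Lemma 8.
> 4. For each $t$, minimize $\Phi$ over the candidates by enumeration in each block. Let $v$ be the best result.
> 5. Return a level set $\hat v$ of $I_\varrho v$ that satisfies (2) on $\Omega$.

Input functions are assumed to be rational and cellwise constant on a dyadic grid, and input numbers to be rational.

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there is $n=n(\varepsilon,\kappa)$ such that, for all inputs $y_d$ and $\beta\in(0,1]$, Algorithm 2 returns a binary control $\omega$ with polygonal level sets and*
$$J(\omega)\le(1+\varepsilon)J^*.$$
*For fixed $\varepsilon$ and $\kappa$, its running time is polynomial in $1/\beta$ and the input length.*

**Theorem 10.** *Fix $\varepsilon\in(0,1)$ and $\kappa$. For an input relaxed control $\bar\alpha$ and a tolerance $\tau\in(0,1]$, let*
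$$P^*=\min\{\mathrm{TV}(u)\mid u\text{ binary},\ \|S(u-\bar\alpha)\|\le\tau\}.$$
*In time polynomial in $1/\tau$ and the input length, one can compute a binary control $\omega$ with*
$$\|S(\omega-\bar\alpha)\|\le(1+\varepsilon)\tau,\qquad\mathrm{TV}(\omega)\le(1+\varepsilon)P^*.$$

**Corollary 11.** *Both theorems remain valid if outputs and competitors must be cellwise constant on dyadic grids of unrestricted depth, with minima replaced by infima.*

These results follow from the next theorem, in which no target appears.

**Theorem 12.** *There are $L,k$, depending only on $n$ and $\kappa$, with the following property. Let $u$ be a binary BV control and $E=E_\alpha(u)+\beta^{4/3}$. For some $t$, there are a candidate $v$ and a relaxed control $b$ such that*
$$\sum_BN_B(v-\omega^0)\le\|S(u-\omega^0)\|^2+CE/n,\tag{7}$$
$$\beta\,\mathrm{TV}(I_\varrho v)\le\beta\,\mathrm{TV}(u)+CE/n,\tag{8}$$
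$$\|S(u-v)-S(b-\omega^0)\|\le C\sqrt E/n.\tag{9}$$

Estimate (9) says that the discarded part of $u$ is almost a feasible direction for (R). This is how optimality of the relaxation will enter.

## 5 Proof of Theorem 12

Put $f=u-\omega^0$, $y=Sf$, and $\mu_Q=\|f\|_{1,Q}/m_Q$. Theorem 5, Lemma 8, and (4) give
$$
W+\|y\|^2+\sum_Qe_Q\mu_Q^2\le CE.\tag{10}
$$
We measure changes of mass by
$$D(g)=\sum_Qe_Q\|g\|_{1,Q}/m_Q.$$
A set $X$ of cells is *negligible* if $\sum_{Q\in X}e_Q\le C\eta^2E$. Adding all touching cells keeps it negligible. By Cauchy–Schwarz and (10), it satisfies
$$
\sum_{Q\in X}e_Q(1+\mu_Q)\le C\eta E.\tag{11}
$$

For a given block partition, write $g\sim z$ if there are numbers $\gamma_B$ with $\sum_B\gamma_B^2\le CE/n^2$ and
$$\Big|\int_B(g\phi-zA\phi)\Big|\le\gamma_B\|\phi\|_{H^2(B)}\qquad\text{for all }B\text{ and all }\phi\in V.$$
Such relations can be added. By (1) and completion of squares, $g\sim z$ implies
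$$
\|Sg-z\|\le C\sqrt E/n,\qquad\sum_BN_B(g)\le\|z\|^2+CE/n.\tag{12}
$$

### 5.1 A Square Function

For a dyadic square $T$, call $\Gamma\in H^1(\Omega)$ *admissible* if it vanishes outside $T^+$, has mean zero, and satisfies $s_T\|\nabla\Gamma\|\le1$. Put
$$\rho_T=s_T\|y\|_{T^+}+\sup\{(y,\Gamma)\mid\Gamma\text{ admissible for }T\}.$$

**Lemma 13.** *$\sum_T\rho_T^2\le C\|y\|^2$, where the sum runs over all dyadic squares.*

*Proof.* The first terms contribute a geometric series. For the second terms we use the usual almost-orthogonality argument. Take admissible $\Gamma_T$ and finitely many nonzero numbers $\lambda_T$. Let $F_l=\sum_{s_T=2^{-l}}\lambda_T\Gamma_T$ and $\Lambda_l^2=\sum_{s_T=2^{-l}}\lambda_T^2$.

Bounded overlap gives $\|\nabla F_l\|\le C2^l\Lambda_l$. Each $\Gamma_T$ has mean zero and $\|\Gamma_T\|\le C$. Poincaré's inequality on the squares of level $l'\ge l$ thus gives
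$$|(F_l,F_{l'})|\le C2^{-l'}\|\nabla F_l\|\Lambda_{l'}\le C2^{l-l'}\Lambda_l\Lambda_{l'}.$$
Hence $\|\sum_T\lambda_T\Gamma_T\|^2\le C\sum_T\lambda_T^2$, and the claim follows by duality. ∎

### 5.2 Removing Local Moments

**Proposition 14.** *If $L$ is large enough in terms of $n$ and $\kappa$, there are a block partition, relaxed controls $a,b$, and a function $z$ with $\|z\|\le\|y\|$ such that:*

(a) *the non-inner cells form a negligible set, and $a=\omega^0$ on them;*

(b) *$a-\omega^0\sim z$ and $a+b-u-\omega^0\sim0$;*

(c) *$\|a-u\|_{1,Q}\le C(1+\mu_Q)m_Q$ for all cells, and $D(a-u)\le C\eta E$.*

We cut $f$ into pieces on a coarser grid, indexed by $j$, and cancel their moments by moving small masses near individual cells. This amplifies the energy at that scale by a factor of order $j$. Since $\sum1/j$ diverges, Lemma 13 still provides a scale at which the loss is small.

*Proof.* Let $2^{j_0}=\eta^{-8}$. Let $\delta>0$ be sufficiently small in terms of $\eta$. Choose $j_1$ with $\sum_{j=j_0}^{j_1}1/j\ge\delta^{-2}$, and then $L$ sufficiently large in terms of $j_1$.

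If $W\le2^{j_1}\beta^{4/3}$, all cells have side at least $2^{-3j_1/2}$. Then $t=0$ gives a single block, and we take $a=u$, $b=\omega^0$, and $z=y$. Assume from now on that $W>2^{j_1}\beta^{4/3}$.

**Step 1: Coarse grids.** Let $\nu$ be the measure that spreads the mass $e_Q$ uniformly over each cell $Q$. For $j_0\le j\le j_1$, construct a grid $\mathcal S_j$ from $\{\Omega\}$ by splitting $T$ whenever $\nu(3T)>2^je_T$. It is balanced by the argument of Lemma 4. Since $\Omega$ is split, Lemma 3 gives
$$
\sum_{T\in\mathcal S_j}2^je_T\le CW.\tag{13}
$$

If a cell $Q$ meets $T^+$ for some $T\in\mathcal S_j$, then
$$
2^{-3j/2}s_T\le s_Q\le8s_T.\tag{14}
$$
Indeed, $s_Q<s_T$ implies $Q\subset3T$, so $e_Q\le2^je_T$, which is the lower bound. If $s_Q\ge16s_T$, the parent $T'$ of $T$ satisfies $3T'\subset2Q$. Then $\nu(3T')\le Ce_Q\le Ce_{T'}$, contradicting that $T'$ was split.

By (14) and bounded overlap, each cell meets at most $C$ of the sets $T^+$. Each $T^+$ meets at most $C8^j$ cells.

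Let $\psi_T=\zeta_T/\sum_{T'\in\mathcal S_j}\zeta_{T'}$. These functions form a partition of unity, have zero normal derivative, obey the derivative bounds of $\zeta_T$, and satisfy $\int\psi_T\ge cs_T^2$. Call a cell $Q$ *active for $T$* if
$$s_Q\le\eta^2s_T,\qquad\mu_Q\ge\eta,\qquad\psi_T\ge\eta\text{ on }Q^+.$$
Call $T\in\mathcal S_j$ *rich* if the energies $e_Q$ of its active cells sum to at least $\eta^22^je_T$.

**Step 2: Choice of scale and blocks.** A rich square satisfies $\eta^22^j\le\nu(3T)/e_T\le2^j$. Each dyadic square is therefore rich for at most $C_\eta$ values of $j$. By Lemma 13,
$$\sum_{j=j_0}^{j_1}\ \sum_{T\in\mathcal S_j\text{ rich}}\rho_T^2\le C_\eta E.$$
By the choice of $j_1$, we can fix $j$ with
$$
j\sum_{T\in\mathcal S_j\text{ rich}}\rho_T^2\le C_\eta\delta^2E\le\delta E.\tag{15}
$$

Call $T\in\mathcal S_j$ *cut* if $T^+$ meets a non-inner cell. By (5), (13), and a union bound, some $t$ satisfies
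$$
\sum_{Q\text{ not inner}}e_Q+\sum_{T\text{ cut}}2^je_T\le C8^{j_1}W/L\le\eta^2W.\tag{16}
$$
Fix this $t$. Let $\mathcal K$ consist of the rich squares that are not cut and satisfy $\rho_T^2\le\sqrt\delta\,2^je_T$. For $T\in\mathcal K$, the set $T^+$ lies in a single block.

The cells that are active for some $T\in\mathcal S_j\setminus\mathcal K$ form a negligible set. For squares that are not rich, this follows from (13). For the others, the active cells have total energy at most $2^je_T$, and we use (15) and (16).

The cells that meet some $T^+$ and have $s_Q>\eta^2s_T$ are negligible as well. Their total energy is at most $C\eta^{-6}\sum_Te_T\le C\eta^{-6}2^{-j}W$.

On every remaining cell, either $\mu_Q<\eta$ or $\sum_{T\notin\mathcal K}\psi_T\le C\eta$. Hence (10) and (11) give
$$
D\Big(\sum_{T\notin\mathcal K}\psi_Tf\Big)\le C\eta E.\tag{17}
$$

**Step 3: A local identity.** Fix $T\in\mathcal K$. Put $\bar y_T=\int\psi_Ty/\int\psi_T$ and $z_T=\psi_T(y-\bar y_T)$. Let $\phi\in V+\mathcal P_T$. Then $\psi_T\phi\in V$ and $\int\Delta(\psi_T\phi)=0$. With $\Gamma=2\nabla\psi_T\cdot\nabla\phi+\phi\Delta\psi_T$, identity (1) gives
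$$\int\psi_Tf\phi+\int z_T\Delta\phi=-\int y\Big(\Gamma-\psi_T\frac{\int\Gamma}{\int\psi_T}\Big)+\kappa\int y\psi_T\phi.$$
The function in parentheses is admissible for $T$ after division by $C[\phi]_T$. The last term is bounded by $Cs_T^2\|y\|_{T^+}[\phi]_T$. Thus
$$
\Big|\int\psi_Tf\phi+\int z_T\Delta\phi\Big|\le C\rho_T[\phi]_T.\tag{18}
$$
In particular, $\ell_T(q):=(1-\eta)\int\psi_Tfq$ satisfies $|\ell_T(q)|\le C\rho_T[q]_T$ on $\mathcal P_T$.

**Step 4: Feasible corrections.** For $\theta\in\{\eta,1-\eta\}$, put $a_\theta=\omega^0+\theta f$. For $Q$ active for $T$, let $\mathcal G_Q$ be the convex set of functions $g$ that vanish outside $Q^+$ and satisfy
$$0\le a_\theta+g\le1,\qquad\|g\|_1\le m_Q,\qquad\Big|\int g\Big|\le m_Qs_Q/s_T.$$
We claim that for each $q\in\mathcal P_T$ there is $g\in\mathcal G_Q$ with
$$
\int gq\ge c_\eta m_Qs_Q[q]_T=c_\eta\sqrt{e_Q}\,[q]_T.\tag{19}
$$

Choose $F\subset Q\cap\{f\ne0\}$ with $|F|=\eta m_Q$. On $F$ we have $\eta\le a_\theta\le1-\eta$. Note also that $M:=\sup_{T^+}|q|\ge cs_T[q]_T$.

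*Case $|\nabla q|\le M/(6s_T)$.* Then $q$ has a fixed sign and $|q|\ge M/2$ on $T^+$. Take $g=\pm\eta(s_Q/s_T)\chi_F$.

In the other two cases, $|\nabla q|\ge c[q]_T$. Let $c_1$ be a small constant.

*Case $m_Q\ge c_1s_Q^2$.* Two level lines of $q$ divide $F$ into three parts of equal area. Their distance is at least $c\eta s_Q$. Take $g=\eta$ on the upper part, $g=-\eta$ on the lower part, and $g=0$ elsewhere.

*Case $m_Q<c_1s_Q^2$.* Each of the two sets
$$Y_\pm=\{x\in Q^+\mid\pm q(x)\ge\sup\nolimits_Q(\pm q)+s_Q|\nabla q|/8\}$$
contains a square of side $s_Q/8$. This also holds at the boundary: if $Q$ touches a side of $\Omega$, then so does $T$, and $\nabla q$ is parallel to that side. By Lemma 8 and the choice of $c_1$, there are sets $F_\pm\subset Y_\pm$ of area $|F|$ on which $\omega^0=\sigma_Q$. If $\sigma_Q=0$, then $a_\theta\le1-\eta$ on $F_+$, and we take $g=\eta(\chi_{F_+}-\chi_F)$. If $\sigma_Q=1$, then $a_\theta\ge\eta$ on $F_-$, and we take $g=\eta(\chi_F-\chi_{F_-})$.

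This proves (19). Put $\Sigma=\sum_{Q\text{ active}}\sqrt{e_Q}\ge\eta\sqrt{2^je_T}$. By (19) and separation, the image of the convex set $\sum_Q\mathcal G_Q$ in the dual of $(\mathcal P_T,[\cdot]_T)$ contains the open ball of radius $c_\eta\Sigma$ around zero. Each of the functionals $\pm\ell_T$ is therefore represented by a function
$$G=\lambda\sum_{Q\text{ active}}g_Q,\qquad g_Q\in\mathcal G_Q,\qquad\lambda=C_\eta\rho_T/\Sigma\le C_\eta\delta^{1/4}\le\eta^2.$$
The sets $Q^+$ have bounded overlap and $\psi_T\ge\eta$ on them. Hence
$$
0\le\psi_Ta_\theta+G\le\psi_T.\tag{20}
$$
Lemma 1(a),(b) and (14) give
$$\Big|\int g_Q\phi\Big|\le m_Q\operatorname{osc}_{Q^+}\phi+\Big|\int g_Q\Big|\sup_{T^+}|\phi|\le C\sqrt{j\,e_Q}\,[\phi]_T.$$
Summing over the active cells yields
$$
\Big|\int G\phi\Big|\le C_\eta\sqrt j\,\rho_T[\phi]_T.\tag{21}
$$

**Step 5: Assembly.** Let $G_T$ represent $-\ell_T$ for $\theta=1-\eta$, and let $G_T'$ represent $\ell_T$ for $\theta=\eta$. Define
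$$a=\sum_{T\notin\mathcal K}\psi_T\omega^0+\sum_{T\in\mathcal K}(\psi_Ta_{1-\eta}+G_T),\qquad b=\sum_{T\notin\mathcal K}\psi_Tu+\sum_{T\in\mathcal K}(\psi_Ta_\eta+G_T'),$$
and $z=(1-\eta)\sum_{T\in\mathcal K}z_T$. By (20), $a$ and $b$ are relaxed controls. Jensen's inequality gives
$$\|z\|^2\le\sum_{T\in\mathcal K}\int\psi_T(y-\bar y_T)^2\le\|y\|^2.$$
Part (a) follows from (16), since no square in $\mathcal K$ is cut.

We have $a-\omega^0=\sum_{T\in\mathcal K}f_T$, where $f_T=(1-\eta)\psi_Tf+G_T$ is orthogonal to $\mathcal P_T$. For $\phi\in V$, apply (18) and (21) to $\phi-q$, with $q$ from Lemma 1(c). Since $z_T$ has mean zero, we also have $|\int z_T\phi|\le Cs_T\|y\|_{T^+}\|\nabla\phi\|_{T^+}$. Together,
$$\Big|\int f_T\phi-(1-\eta)\int z_TA\phi\Big|\le C_\eta\sqrt j\,\rho_T\|\phi\|_{H^2(T^+)}.$$
Sum this within each block. Bounded overlap and (15) give $a-\omega^0\sim z$, provided $C_\eta\delta\le n^{-2}$.

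Next, $a+b-u-\omega^0=\sum_{T\in\mathcal K}(G_T+G_T')$, and each summand is orthogonal to $\mathcal P_T$. The same argument with (21) completes (b).

Finally,
$$a-u=-\sum_{T\notin\mathcal K}\psi_Tf-\eta\sum_{T\in\mathcal K}\psi_Tf+\sum_{T\in\mathcal K}G_T.$$
Each cell is active for at most $C$ squares, so the last sum has $L^1(Q)$-norm at most $C\eta^2m_Q$. With (10) and (17), this proves (c). ∎

### 5.3 Construction of the Candidate

Take $a,b,z$ and the block partition from Proposition 14. Let $X$ consist of the cells that are not inner, or have $\mu_Q>1/\eta$, or have $\beta\,\mathrm{TV}(u;Q^+)>e_Q/\eta^2$. By (10) and Markov's inequality, $X$ is negligible.

**Simplifying $u$.** For a block $B$, let $U_B$ be the interior of the union of its closed cells outside $X$. Let $r_B$ be the largest power of two not exceeding $\eta^4\min_{Q\subset B}\sqrt{m_Q}$. Then $r_B\le s_Q/4$ for all cells of $B$, so the $r_B$-neighborhood of $U_B$ lies in $B$.

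On $U_B$, let $u'$ be a level set of $I_{r_B}u$ as in (2). Lemma 2 gives
$$
\sum_B\mathrm{TV}(u';U_B)\le(1+C\eta)\mathrm{TV}(u),\qquad\|u'-u\|_{1,Q}\le C\eta m_Q\quad(Q\notin X).\tag{22}
$$

For $Q\notin X$ we also have $\|I_{r_B}u-\sigma_Q\|_{1,Q}\le Cm_Q/\eta$. Each mesh triangle on which $u'$ is not identically $\sigma_Q$ contributes at least $\eta^3r_B^2/6$ to this norm. The masses $m_Q$ within a block differ by a factor of at most $2^{4L/3}$. Hence $Q$ contains at most $C_{n,L}$ such triangles. On each of them, $u'$ is described by a half-plane.

**Inserting $\omega^0$.** For $\lambda\in(1,3/2)$, put $Z=\bigcup_{Q\in X}\lambda Q$. Define $u_0=\omega^0$ on $Z$ and $u_0=u'$ elsewhere.

Average over $\lambda$. The length of the new interface on $\partial Z$, multiplied by $\beta$, is then at most
$$C\sum_{Q\in X}\frac{\beta}{s_Q}\|u'-\omega^0\|_{1,\,Q^+\cap\bigcup_BU_B}\le C\eta E.$$
Here we used $\beta m_Q/s_Q\le Ce_Q$, (22), and (11) for the cells touching $X$. Lemma 8 gives $\beta\,\mathrm{TV}(\omega^0;Z)\le Cn^2\eta^2E$. For a suitable $\lambda$, we conclude that
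$$
\beta\,\mathrm{TV}(u_0)\le\beta\,\mathrm{TV}(u)+C\eta E.\tag{23}
$$
By (11), (22), and Proposition 14(c),
$$d_Q:=\|a-u_0\|_{1,Q}\le C(1+\mu_Q)m_Q,\qquad D(a-u_0)\le C\eta E.$$

**Restoring the moments.** Apply Proposition 7 to $u_0$ and $a$, and call the result $w$. On non-inner cells, $a=u_0=\omega^0$. Thus each nonzero $p_R$ has $R^+$ inside one set $B^\circ$, and $w=\omega^0$ outside these sets.

By (10), $\sum_Qd_Q^2s_Q^2\le CE$. Proposition 7(c) therefore gives $w-a\sim0$. Moreover,
$$\beta n\sum_Q\sqrt{d_Q}=n\sum_Qe_Q\sqrt{d_Q/m_Q}\le n\sqrt{W\,D(a-u_0)}\le Cn\sqrt\eta\,E=CE/n.$$
With (23), we obtain $\beta\,\mathrm{TV}(w)\le\beta\,\mathrm{TV}(u)+CE/n$.

**Passing to pixels.** On each block, $w$ is a Boolean combination of $\omega^0$ with squares, the triangles and half-planes counted above, and at most two caps per subcell. This involves at most $k=k(n,L,\kappa)$ discs and half-planes, which defines $k$.

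Evaluate this combination at the pixel centers in $B^\circ$ to obtain a candidate $v$. Only pixels crossed by one of the $k$ curves are affected, so $\|v-w\|_{1,B}\le Ckh$. There are at most $C\beta^{-2/5}$ blocks, and $\sup_B|\phi|\le C\beta^{-1/5}\|\phi\|_{H^2(B)}$. For small $c_n$, it follows that $v-w\sim0$ and $\beta\|v-w\|_1/\varrho\le E/n$.

Lemma 2 now gives (8). Adding relations gives $v-\omega^0\sim z$ and $v+b-u-\omega^0\sim0$. By (12), these imply (7) and (9). ∎

## 6 Proofs of the Approximation Guarantees

Every candidate satisfies $\mathrm{TV}(v)\le C_n\beta^{-2/5}$, by Lemma 8 and the bound on the number of blocks. For small $c_n$, Lemma 2 thus shows that the final thresholding obeys
$$
\|S(\hat v-v)\|\le\beta^{2/3}/n,\qquad\mathrm{TV}(\hat v)\le(1+1/n)\mathrm{TV}(I_\varrho v).\tag{24}
$$

*Proof of Theorem 9.* Let $u$ solve (P).

**Small optimal values.** Suppose $J^*\le4\vartheta$. The isoperimetric inequality gives a constant $i\in\{0,1\}$ with $\|u-i\|_1\le C(J^*/\beta)^2$. Hence
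$$\|S(u-i)\|^2\le Cn^{-3/2}J^*,\qquad J(i)\le(1+Cn^{-3/4})J^*.$$
If Step 1 returns a constant, then $J^*\le4\vartheta$. For large $n$ it is the better constant, because $\|S1\|=1/|\kappa|$, and the claim follows. Otherwise both constants have objective above $2\vartheta$, so $J^*>\vartheta$. It then suffices to prove
$$J(\hat v)\le J^*+C\bar E/n,\qquad\text{where }\bar E:=J^*+\beta^{4/3}\le2\sqrt n\,J^*.$$

**The relaxation.** Let $\alpha^*$ solve (R) and put $y^*=S\alpha^*-y_d$. Every relaxed control $a$ satisfies
$$
(y^*,S(a-\alpha^*))\ge0,\qquad\|S(a-\alpha^*)\|^2\le\|Sa-y_d\|^2-\|y^*\|^2.\tag{25}
$$
Averaging $\alpha^*$ over pixels changes its state by at most $Ch$. Step 2 therefore gives $\|S\alpha-y_d\|\le\|y^*\|+Ch$. By (25), $\|S(\alpha-\alpha^*)\|^2\le\bar E/n^2$. Applying (25) to $u$ gives $E\le C\bar E$. With Lemma 8,
$$\|y^0-y^*\|=\|S(\omega^0-\alpha^*)\|\le C\sqrt{\bar E}/n.$$

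**Comparison.** Let $\tilde v$ and $b$ be given by Theorem 12. By (6), (7), and (9), $\|S(b-\omega^0)\|\le C\sqrt{\bar E}$. Hence (9) and (25) imply
$$(y^0,S(u-\tilde v))\ge(y^*,S(b-\alpha^*))-C\bar E/n\ge-C\bar E/n.$$
Together with (7) and (8), this gives
$$\Phi(\tilde v)\le\|y^0+S(u-\omega^0)\|^2+\beta\,\mathrm{TV}(u)+C\bar E/n=J^*+C\bar E/n.$$
For the candidate $v$ from Step 4, estimate (6) yields
$$\|Sv-y_d\|^2+\beta\,\mathrm{TV}(I_\varrho v)\le\Phi(v)+C\bar E/n\le J^*+C\bar E/n.$$
By (24), the same bound holds for $J(\hat v)$.

**Running time.** We have $1/h\le C_n\beta^{-4}$. Step 1 uses $S1=1/\kappa$. Step 2 is a box-constrained convex quadratic program of polynomial size, whose data are explicit trigonometric integrals. Step 3 is polynomial by Lemmas 4 and 8.

Step 4 examines $L^3$ partitions, with at most $C\beta^{-2/5}$ blocks each and $C_kh^{-6k}$ choices per block. Evaluating $N_B$ requires a linear solve of dimension $O(h^{-2})$. The term $|B|\|\phi\|^2/n$ makes its condition number polynomial. An evaluation error $h$ per block is absorbed by $\bar E/n$.

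In Step 5, the perimeter of $\{I_\varrho v>\xi\}$ is affine in $\xi$ between consecutive nodal values. It suffices to test the midpoints of the resulting subintervals of $(\eta,1-\eta)$, evaluating lengths with relative error $\eta$. This preserves (24). ∎

*Proof of Theorem 10.* We evaluate state errors to accuracy $\varepsilon\tau/4$ by truncating the cosine series. A control is *accepted* if the computed error is at most $(1+3\varepsilon/4)\tau$. If a constant control is accepted, return it.

Otherwise both constants have error above $(1+\varepsilon/2)\tau$. An optimal control $u$ has $L^1$-distance at most $C(P^*)^2$ from a constant, so $P^*\ge c\sqrt{\varepsilon\tau}$. Theorem 5 and Lemma 4, used with $\beta=c\tau^{5/2}$, give $P^*\le C\tau^{-1/2}$. We try all powers of two $\beta$ in $[c\sqrt\varepsilon\,\tau^{5/2},\tau^{3/2}]$. One of them satisfies
$$c\sqrt\varepsilon\,\tau^2\le\beta P^*\le\tau^2.$$

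For this $\beta$, let $\alpha$ be the pixel average of $\bar\alpha$. Then $E\le C\tau^2$ and $\|S(\omega^0-\bar\alpha)\|\le C\tau/n$. For some $t$, Theorem 12 gives a candidate with
$$\sum_BN_B(v-\omega^0)\le(1+C/n)\tau^2,\qquad\mathrm{TV}(I_\varrho v)\le\Big(1+\frac{C}{n\sqrt\varepsilon}\Big)P^*.$$
Both quantities separate over blocks. Approximate each $N_B$ from above by a multiple of $\tau^2/(n|\mathcal T|)$, with an error of at most two such units. Dynamic programming over the blocks then minimizes the second quantity under the first bound, with $C$ increased by two.

Threshold the result. By (6) and (24), for large $n$ it has state error at most $(1+\varepsilon/2)\tau$ and total variation at most $(1+\varepsilon/2)P^*$. In particular, it is accepted. Among the accepted controls from all $\beta$ and $t$, return one whose total variation is least up to a factor $1+\varepsilon/4$. ∎

*Proof of Corollary 11.* Replace $\mathrm{TV}$ by $\mathrm{TV}_1(v)=|D_1v|(\Omega)+|D_2v|(\Omega)$. The two agree on controls that are cellwise constant on dyadic grids. All proofs carry over: $\mathrm{TV}_1$ is comparable to $\mathrm{TV}$, is invariant under coordinate reflections, and satisfies the coarea formula. Lemma 6 now uses only the two coordinate directions.

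Before the final thresholding, average $I_\varrho v$ over the pixels. This does not increase $\mathrm{TV}_1$ and changes the function by at most $Ch\,\mathrm{TV}(v)$ in $L^1$. So (24) still holds, and the output is pixelwise constant. Finally, the optimal values for $\mathrm{TV}_1$ over all binary controls are at most the infima over dyadic grids. ∎

## 7 Conclusion

For the two-mode Neumann problem on the square, relaxation, non-uniform refinement, and independent local rounding suffice to approximate the global optimum with switching costs within any fixed factor larger than one. The grid alone determines the optimal rounding cost up to constants, unless it consists of a single cell.

These are complexity results. The exponent of the running time grows very quickly with $1/\varepsilon$, and we make no claim about practical performance. We have not proved a guarantee relative to the difference between the values of (P) and (R). More than two modes and three-dimensional domains also remain open, because the proof uses the fixed sign behind (4) and the two-dimensional logarithm in Lemma 1(b).
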